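# Recovering the conditional distribution in reproducing kernel-based functional linear expectile regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Continuous ranked probability score; distributional regression; expectile regression; functional data analysis; reproducing kernel Hilbert space.

*MSC 2020:* Primary 62G08; secondary 62C20.

*Abstract:* Expectile regression is often fitted at many levels in order to describe a conditional distribution, although the passage from expectiles to a distribution is unstable. In this article, we determine how accurately a scalar-on-function linear expectile model allows that distribution to be estimated. The slopes lie in a ball of a reproducing kernel Hilbert space, and the associated eigenvalues are $O(k^{-2r})$. For a bounded response, the minimax integrated squared error of the conditional distribution function has order $n^{-2r/(2r+1)}$ if $r>3/2$, $n^{-3/4}\log n$ if $r=3/2$, and $n^{-r/2}$ if $1/2<r<3/2$. Above the threshold, the entire distribution can therefore be estimated at the rate of a single expectile. Below it, the rate is set by a singularity at the conditional mean. One estimator attains all three rates. It requires no response density, no smoothness across levels, and no kurtosis condition on the predictor. We also show that no choice of tuning parameter makes the usual level-by-level estimator optimal when $r>1$.

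## 1. INTRODUCTION

Studies with functional predictors are often concerned with more than an average response. In neuroimaging, for example, one may want the probability that a patient with a given white matter profile scores below a clinical threshold. Such scores are bounded, skewed, and frequently discrete.

Expectile regression (Newey & Powell, 1987) is attractive here because it is easy to fit and because the expectiles of a distribution determine that distribution. In this article, we consider the model

$$\mu_\tau(Y\mid X)=\alpha_\tau+\int_{\mathcal T}X(t)\beta_\tau(t)\,dt,\qquad 0<\tau<1, \tag{1}$$

where $\mu_\tau$ denotes the $\tau$th expectile, $X$ is a square-integrable process on a compact set $\mathcal T$, and each $\beta_\tau$ belongs to a reproducing kernel Hilbert space (RKHS).

Building on Cai & Yuan (2012), Liu et al. (2022) studied one level at a time and obtained the prediction rate $n^{-2r/(2r+1)}$, where $r$ describes the joint eigenstructure of the reproducing and covariance kernels. They motivated the model as a description of the conditional distribution and fitted nine levels to cognitive scores. This suggests a question that, to our knowledge, has not been studied: at what rate does model (1) allow the conditional distribution itself to be estimated?

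Three lines of work are related. Farooq & Steinwart (2019) and Zhao & Yang (2023) derived nonparametric rates for a fixed expectile. Efron (1991), Yao & Tong (1996), and Schulze Waltrup et al. (2015) converted expectiles into quantiles or distributions, and Ma, Peng & Zhang (2026) gave root-$n$ theory for such a conversion in a parametric location-scale model with a positive error density. Finally, Pic et al. (2023), Madrid Padilla, Madrid Padilla & Chatterjee (2025), and Kunkel, Trabs & Gneiting (2026) found that distributional regression under the continuous ranked probability score (CRPS) achieves the rates of mean regression. These last results place their structural assumptions directly on the conditional distribution. They do not apply to (1), under which the distribution function is a nonlinear and unstable transform of the objects assumed to be regular.

We obtain the exact minimax order for every $r>1/2$. The agreement with mean regression persists when $r>3/2$ and fails otherwise. The upper bound covers the whole distribution, including atoms and both tails, and holds for every predictor law satisfying the eigenvalue condition. It also allows (1) to be misspecified. The main technical step is an entropy bound for distributions that are close in CRPS and have expectiles in a Hilbert ball.

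Section 2 introduces the estimator and states the minimax results. Section 3 considers level-by-level estimation, and Section 4 discusses limitations. Proofs are in the Appendix.

We write $a\lesssim b$ if $a/b$ is bounded by a constant depending only on the constants in our assumptions, and $a\asymp b$ if also $b\lesssim a$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 2. THEORETICAL PROPERTIES

### 2.1. Expectiles and the Conditional Distribution

Let $Y\in[0,1]$ have distribution function $F$ and mean $m$. The expectile $\mu_\tau(F)$ is the unique solution $\mu$ of $\tau E(Y-\mu)_+=(1-\tau)E(\mu-Y)_+$. With $M(y)=E|Y-y|$ and $s=2\tau-1$, this equation reads

$$\mu_\tau-m=sM(\mu_\tau), \tag{2}$$

which is a form of the identity of Jones (1994). Since $F=(1+M')/2$, recovering $F$ from its expectiles involves both a differentiation and a division by $s$. The latter is singular at the mean.

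To see the effect, let $P_w$ put mass $1/4$ at each of $0$, $1/2-w$, $1/2+w$, and $1$, where $0\le w\le1/4$, and let $F_w$ be its distribution function. Here $M(y)=1/4+(|y-1/2|\vee w)/2$ on $[0,1]$. This function is $1/2$-Lipschitz and at least $1/4$, so (2) gives

$$|\mu_\tau(F_w)-\mu_\tau(F_0)|\le |s|w\,\mathbb 1(|s|\le4w),\qquad \int_0^1(F_w-F_0)^2=\frac w8. \tag{3}$$

A uniform error $\varepsilon$ in the expectiles is thus compatible with an integrated squared error of order $\sqrt\varepsilon$ in the distribution. Optimal accuracy for the expectiles, $\varepsilon=n^{-r/(2r+1)}$, can by itself guarantee nothing better than $n^{-r/(4r+2)}$.

We measure the error of an estimate of the conditional distribution function $F(y\mid x)$ by

$$\mathcal E(\hat F,F)=E_{X^*}\int_0^1\{\hat F(y\mid X^*)-F(y\mid X^*)\}^2\,dy,$$

where $X^*$ is an independent copy of $X$. This is the excess CRPS (Gneiting & Raftery, 2007).

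### 2.2. Reproducing Kernel Hilbert Space and the Estimator

Let $K$ be a continuous reproducing kernel with infinitely many positive eigenvalues and corresponding orthonormal eigenfunctions $\varphi_k$. Let $L_K$ be its integral operator, and put $Z=L_K^{1/2}X$. Each $\beta\in\mathcal H(K)$ satisfies $\int X\beta=\langle Z,f\rangle$ for some $f\in\mathcal L_2$ with $\|f\|=\|\beta\|_K$. If $C$ is the covariance kernel of $X$, then $Z$ has covariance operator $T=L_K^{1/2}L_CL_K^{1/2}$. Denote its eigenvalues by $v_1\ge v_2\ge\cdots$ and its eigenfunctions by $\zeta_k$.

The data are $n$ independent copies of $(X,Y)$, with $Y\in[0,1]$. Fix $c_0,R>0$ and $r>1/2$.

- **(A1)** $v_k\le c_0k^{-2r}$ for every $k$.
- **(A2)** Almost surely, (1) holds for all $\tau\in(0,1)$, with $\|\beta_\tau\|_K\le R$.

Let $\mathcal P$ be the class of laws satisfying both assumptions.

To estimate the distribution at a new curve $x$, set $X_{n+1}=x$. Let $\mathcal M$ be the set of tuples $(F_1,\dots,F_{n+1})$ of distributions on $[0,1]$ such that, for each $\tau$, there are $\alpha$ and $\beta$ with

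$$\|\beta\|_K\le R,\qquad \mu_\tau(F_i)=\alpha+\int X_i\beta\quad(i=1,\dots,n+1).$$

Draw independent Bernoulli$(1/2)$ variables $\xi_1,\dots,\xi_n$, set $\xi_{n+1}=0$, and minimize

$$\sum_{i=1}^{n+1}\int_0^1\{1-F_i(y)-2\xi_i\mathbb 1(Y_i>y)\}^2\,dy \tag{4}$$

over $\mathcal M$. The estimate $\hat F_n(\cdot\mid x)$ is the last component of the minimizer. A minimizer exists because $\mathcal M$ is compact under weak convergence. We break ties by a fixed measurable rule applied after a uniformly random permutation of the indices.

Including the new covariate in the fit follows Vovk (2001) and Forster & Warmuth (2002). The variables $\xi_i$ make the new curve exchangeable with the training curves whose responses are unused.

### 2.3. Minimax Convergence Properties

Define

$$\delta_n=\begin{cases}n^{-2r/(2r+1)},& r>3/2,\\ n^{-3/4}\log n,& r=3/2,\\ n^{-r/2},&1/2<r<3/2.\end{cases}$$

All statements below hold for sufficiently large $n$.

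**Theorem 1 (Minimax lower bound).** *With the infimum taken over all estimators,*

$$\inf_{\hat F}\sup_{\mathcal P}E\,\mathcal E(\hat F,F)\gtrsim\delta_n.$$

**Theorem 2 (Minimax upper bound).** *Assume A1, and let $F$ be any conditional distribution on $[0,1]$. Then*

$$E\,\mathcal E(\hat F_n,F)\le4\inf_{\bar F}\mathcal E(\bar F,F)+c_1\delta_n,$$

*where the infimum is over conditional distributions on $[0,1]$ satisfying A2, and $c_1$ depends only on $(r,c_0,R)$.*

The minimax risk over $\mathcal P$ therefore has order $\delta_n$, and $\hat F_n$ attains it without knowledge of $r$ or $c_0$.

For the second-order Sobolev kernel used by Liu et al. (2022), the $k$th eigenvalue of $K$ is $O(k^{-4})$. The $k$th eigenvalue of $C$ is at most $E\|X\|^2/k$, and $v_{2k-1}$ is bounded by the product of the two. Hence A1 holds with $r=5/2$ for every square-integrable predictor. In that setting, the whole distribution can always be estimated at the one-level rate $n^{-2r/(2r+1)}$.

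The predictor law used to prove Theorem 1 depends on $n$. The next result shows that the threshold also appears for a fixed, known law.

**Theorem 3 (Fixed predictor law).** *Fix a law of $X$ for which $v_k\asymp k^{-2r}$ and the scores $U_k=v_k^{-1/2}\langle Z-EZ,\zeta_k\rangle$ are uniformly bounded. Then*

$$\inf_{\hat F}\sup_{F\text{ satisfying A2}}E\,\mathcal E(\hat F,F)\gtrsim n^{-2r/(2r+1)}\vee n^{-(2r+3)/8}.$$

The second term is of strictly larger order exactly when $1/2<r<3/2$. For every such predictor law, the one-level rate is thus optimal if $r>3/2$ and unattainable if $r<3/2$.

## 3. COMPARISON WITH LEVEL-BY-LEVEL ESTIMATION

A simpler procedure is to compute the estimator of Liu et al. (2022),

$$\hat\beta_\tau=\arg\min_\beta\frac1n\sum_{i=1}^nr_\tau\Big(Y_i-\int X_i\beta\Big)+\lambda_\tau\|\beta\|_K^2,\qquad r_\tau(u)=|\tau-\mathbb 1(u<0)|u^2,$$

at many levels and then convert the fitted expectiles into a distribution. Call $\hat F$ a *conversion* if $\hat F(\cdot\mid x)$ is a distribution on $[0,1]$ whose mean equals $\int x\hat\beta_{1/2}$ whenever that value lies in $[0,1]$. The other levels, and the data, may be used in any way.

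**Theorem 4 (Suboptimality of conversions).** *There is a law in $\mathcal P$, depending on $n$ and having $\alpha_\tau\equiv0$, under which every conversion satisfies*

$$E\,\mathcal E(\hat F,F)\gtrsim n^{-r/(r+1)}.$$

*This holds even if the tuning parameters $\lambda_\tau>0$ depend on the training data and on the true law.*

For $r>1$, this bound exceeds $\delta_n$ by a power of $n$. At $r=5/2$, for example, the two rates are $n^{-5/7}$ and $n^{-5/6}$.

## 4. DISCUSSION

We have determined the minimax rate at which a functional linear expectile model reveals the conditional distribution. Although inversion of expectiles is severely unstable, it has no effect on the rate when $r>3/2$. For smaller $r$, the hardest feature to estimate is the shape of the distribution near its mean. Our proofs use $X$ only through the Hilbert-space variable $Z$, so Theorem 2 also applies to the kernel expectile setting of Farooq & Steinwart (2019), with $Z$ the feature map.

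Several limitations remain. We assume a bounded response and a known radius $R$. We do not provide an efficient algorithm for (4), and the fit must be repeated for each new curve. For a fixed predictor law with $r\le3/2$, Theorems 2 and 3 leave a gap, and the exact rate may depend on more than the eigenvalues.

## APPENDIX

In proving Theorems 1 and 4, it suffices to verify A1 and A2 for some constants independent of $n$. Multiplying $X$ and then $Y$ by sufficiently small constants gives the prescribed $c_0$ and $R$, and changes the lower bounds only by constant factors.

*Proof of Theorem 1.* Let $Z=(nk^{-2r})^{1/2}\varphi_k$ with probability $1/n$, for $k=1,\dots,n$. Its second-moment operator has eigenvalues $k^{-2r}$, so A1 holds. Put

$$u_k=(nk^{-2r-1})^{1/4},\qquad w_k=(1\wedge u_k)/4.$$

At the $k$th design point, let the law of $Y$ be either $P_0$ or $P_{w_k}$.

Each of these $2^n$ choices satisfies A2. Take $\alpha_\tau=\mu_\tau(F_0)$, and choose the $k$th coordinate of $f_\tau$ to match the expectile at the $k$th point. For $s=0$ we have $f_\tau=0$. Otherwise put $\kappa=(n/s^4)^{1/(2r+1)}$. Since $nk^{-2r}=ku_k^4$, (3) gives

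$$\|f_\tau\|^2\le\sum_{k:\,u_k\ge|s|}\frac{s^2}{16ku_k^2}=\frac1{16}\sum_{k\le\kappa}\frac{k^{r-1/2}}{\kappa^{r+1/2}}\le\frac1{16}.$$

Put the uniform prior on the $2^n$ choices. The $k$th point is absent from the sample with probability $(1-1/n)^n\ge1/4$. Its two possible laws then remain equally likely, so by (3) the posterior risk at that point is at least $w_k/32$. The Bayes risk is consequently at least

$$\frac1{128n}\sum_{k=1}^nw_k\asymp\frac1n\sum_{k=1}^n\big\{1\wedge n^{1/4}k^{-(2r+1)/4}\big\}\asymp\delta_n.\qquad\blacksquare$$

*Proof of Theorem 2.* We first reduce the risk to an empirical process, then prove two covering lemmas, and finally apply them on a dyadic decomposition around the mean.

**Reduction.** In this proof, write $n$ for $n+1$. Give the new curve its own response and its own Bernoulli variable $\xi_n$, so that our estimator corresponds to conditioning on $\xi_n=0$.

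Identify members of $\mathcal M$ with tuples of survival functions $S_i=1-F_i$. Let $S^0_i$ be the true conditional survival functions, and put

$$\Delta_i=S_i-S_i^0,\qquad\|\Delta\|^2=\frac1n\sum_i\int_0^1\Delta_i^2.$$

By exchangeability and $P(\xi_n=0)=1/2$, the risk is at most $2E\|\hat S-S^0\|^2$.

Let $\tilde Y_i(y)=2\xi_i\mathbb 1(Y_i>y)$, which has conditional mean $S_i^0(y)$. A comparator $\bar F$ gives a tuple $\bar S\in\mathcal M$. By the definition of $\hat S$,

$$\|\hat S-S^0\|^2\le\|\bar S-S^0\|^2+2\langle\tilde Y-S^0,\hat S-\bar S\rangle.$$

As $E\langle\tilde Y-S^0,\bar S-S^0\rangle=0$, it follows that

$$E\|\hat S-S^0\|^2\le2\mathcal E(\bar F,F)+E\sup_{S\in\mathcal M}\{4\langle\tilde Y-S^0,\Delta\rangle-\|\Delta\|^2\}.$$

Symmetrization conditional on the curves, in the offset form of Liang, Rakhlin & Sridharan (2015), bounds the last term by

$$E\sup_{S\in\mathcal M}\Big\{\frac{16}n\sum_i\eta_i\int_0^{Y_i}\Delta_i-\|\Delta\|^2\Big\}, \tag{A.1}$$

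where $\eta_i$ is $\xi_i$ times an independent random sign. It remains to show that (A.1) is $O(\delta_n)$.

Put $z_i=(1,Z_i-\bar Z)\in\mathbb R\oplus\mathcal L_2$, where $\bar Z$ is the sample mean. For each member of $\mathcal M$ and each level, the expectiles have the form $\langle z_i,f\rangle$ with $\|f\|^2\le1+R^2$, because the first coordinate of $f$ is their average. For a given index set $I\subset\{1,\dots,n\}$, define

$$\|b\|_n^2=\frac1n\sum_{i\in I}b_i^2,\qquad\mathcal D(\lambda)=\log\det\Big(\mathbf 1+\frac1{n\lambda}\sum_{i\in I}z_i\otimes z_i\Big).$$

The first lemma combines the Gaussian volume argument of Kuelbs & Li (1993) with a log-determinant telescoping sum (see Hazan, Agarwal & Kale, 2007).

**Lemma A1.** *For each $i\in I$, let $\Omega\ge\omega_{-1,i}\ge\omega_{0,i}\ge\cdots\ge\omega_{J,i}\ge0$. Consider the arrays $u=(u_{j\iota})$, $1\le j\le J$, $1\le\iota\le Q$, satisfying*

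$$\sum_{j,\iota}\big\{\|\omega_j\langle z,u_{j\iota}\rangle\|_n^2+\lambda\|u_{j\iota}\|^2\big\}\le\rho^2.$$

*They can be partitioned into sets of diameter at most $\varepsilon$ in the seminorm*

$$\|u\|_*=\Big\|\max_{j,\iota}\omega_{j-2}|\langle z,u_{j\iota}\rangle|\Big\|_n,$$

*in such a way that the logarithm of the number of sets is*

$$\lesssim1+\{Q+\rho^2\varepsilon^{-2}\log(2JQ)\}\,\mathcal D(\lambda/\Omega^2).$$

*Proof.* We may assume that $I$ is nonempty and project onto the span of the $z_i$. Write $\mathcal D=\mathcal D(\lambda/\Omega^2)$, set $\omega_{J+1}=0$, and define

$$A_j=\lambda\mathbf 1+\frac1n\sum_{i\in I}\omega_{ji}^2\,z_i\otimes z_i,\qquad h_{ji}=\langle z_i,A_j^{-1}z_i\rangle.$$

Since $h_{ji}$ is nondecreasing in $j$, we have $\max_j\omega_{ji}^2h_{ji}\le\sum_j(\omega_{ji}^2-\omega_{j+1,i}^2)h_{ji}$. Using $1-x\le-\log x$, we obtain

$$\frac1n\sum_{i\in I}\max_j\omega_{ji}^2h_{ji}\le\sum_{j=-1}^J\operatorname{tr}\{(A_j-A_{j+1})A_j^{-1}\}\le\sum_{j=-1}^J\log\frac{\det A_j}{\det A_{j+1}}\le\mathcal D.$$

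Let $g$ have independent blocks $g_{j\iota}\sim N(0,\sigma^2A_{j-2}^{-1})$. The Gaussian maximal inequality gives $E\|g\|_*^2\lesssim\sigma^2\mathcal D\log(2JQ)$. Take $\sigma^2$ to be a small constant times $\varepsilon^2/\{\mathcal D\log(2JQ)\}$. Then $g$ lies in $\mathcal B=\{\|\cdot\|_*\le\varepsilon/4\}$ with probability at least $1/2$.

Let $\Pi$ be the law with independent blocks $N(0,\sigma^2A_j^{-1})$. Because $A_j\preceq A_{j-2}$, the ratio of its density to that of $g$ is at least

$$\prod_{j=1}^J(\det A_j/\det A_{j-2})^{Q/2}\ge e^{-Q\mathcal D}.$$

Since $\mathcal B$ is symmetric, the Gaussian shift formula and Jensen's inequality show that every admissible $u$ satisfies

$$\Pi(u+\mathcal B)\ge e^{-\rho^2/(2\sigma^2)}\Pi(\mathcal B)\ge\tfrac12e^{-\rho^2/(2\sigma^2)-Q\mathcal D}.$$

Arrays more than $\varepsilon/2$ apart give disjoint translates of $\mathcal B$. A maximal family of such arrays yields the partition. ∎

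For a survival function $S$ with mean $m$, put $B(y)=\int_y^1S$. This function is convex, nonincreasing, and 1-Lipschitz. For $t>0$, let $e(t)$ be the expectile at level $(1+t)/(1+2t)$. Then

$$B(e(t))=t\{e(t)-m\}. \tag{A.2}$$

The function $e$ is nonincreasing, and $0\le e(t)-m\le1\wedge t^{-1}$. For $t'<t$, the inequality $B(e(t'))\le B(e(t))$ gives

$$e(t')-e(t)\le(1-t'/t)\{e(t')-m\}. \tag{A.3}$$

The next lemma is the main step.

**Lemma A2.** *Let $0<w\le1$, and let $L$ be a positive integer, with $L=1$ unless $w=1$. For $S\in\mathcal M$, define*

$$W_i=[e_i(2/w),\,e_i(2^{1-L}/w)],\qquad G_i(y)=\int_{W_i\cap[0,y]}\Delta_i,\qquad b_i^2=w\int_{W_i}\Delta_i^2.$$

*For $a>0$ and $q\in\{2,4,8,\dots\}$, the set $\{S\in\mathcal M:\|b\|_n\le a\}$ has a partition into $e^H$ parts, where*

$$H\lesssim L^2(\log q)^4\big\{1+q^4\mathcal D(a^2w^2q^{-8})+q^3\mathcal D(a^2w^2q^{-11})\big\},$$

*with the following property. For $S$ and $S'$ in the same part, $\sup_y|G-G'|$, the difference of the means, and the differences of the endpoints of $W$ all have $\|\cdot\|_n$-norm $O(aq^{-7/2})$.*

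*Proof.* We omit the index $i$ in pointwise calculations. Put $J=Lq^4$, and define

$$t_k=(2/w)2^{-k/q^7},\qquad e_k=e(t_k),\qquad0\le k\le Jq^3.$$

The coarse levels and knots are $s_j=t_{jq^3}$ and $c_j=e_{jq^3}$. *Cell $j$* consists of the indices $(j-1)q^3\le k\le jq^3$. Since $e_k-m\le w$, (A.3) gives

$$e_{k+1}-e_k\le wq^{-7},\qquad c_j-c_{j-1}\le wq^{-4}. \tag{A.4}$$

*Step 1: coarse partition.* Apply Lemma A1 to the $J+2$ vectors representing $m,c_0,\dots,c_J$. Treat them as a single row with weights $(\omega_{-1},\omega_0,\omega_1)=(1,0,0)$, and take $\varepsilon=awq^{-4}$, $\lambda=\varepsilon^2$, and $\rho^2\asymp J\lambda$. The logarithm of the number of parts is $\lesssim1+J\log(J)\,\mathcal D(a^2w^2q^{-8})$.

Fix a part and a member $S^*$ of it. Every $S$ in that part satisfies

$$\epsilon:=w^{-1}\big(|m-m^*|\vee\max_j|c_j-c_j^*|\big),\qquad\|\epsilon\|_n\le aq^{-4}.$$

By (A.2), $|B(c_j^*)-B^*(c_j^*)|\le5\epsilon$. Define weights, nonincreasing in $j$, by

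$$\omega_{-1}=3/w,\qquad\omega_j=s_j+S^*(c_j^*)\quad(0\le j\le J).$$

*Step 2: weighted expectile differences control $G$.* We claim that, for $c_{j-1}^*\le y_1\le y_2\le c_j^*$,

$$B(y_1)-B(y_2)\le\omega_{j-2}(y_2-y_1)+10\epsilon. \tag{A.5}$$

For $j=1$ this holds because $\omega_{-1}\ge1$. For $j\ge2$, put $h=c_{j-1}^*-c_{j-2}^*$. If $y_2-y_1<h$, convexity gives

$$B(y_1)-B(y_2)\le\frac{y_2-y_1}h\{B(c_{j-2}^*)-B(c_{j-1}^*)\}\le S^*(c_{j-2}^*)(y_2-y_1)+10\epsilon.$$

Otherwise, the left side of (A.5) is at most $B^*(c_{j-1}^*)-B^*(c_j^*)+10\epsilon$, and (A.2) gives

$$\begin{aligned}B^*(c_{j-1}^*)-B^*(c_j^*)&\le(s_{j-1}-s_j)(c_{j-1}^*-m^*)\le(s_{j-2}-s_{j-1})(c_{j-1}^*-m^*)\\&=s_{j-2}h+B^*(c_{j-2}^*)-B^*(c_{j-1}^*)\le\omega_{j-2}h.\end{aligned}$$

This proves (A.5).

Let $S$ and $S'$ belong to the part, and let $k$ lie in cell $j$. The points $e_k$ and $e_k'$ are within $\epsilon$ and $\epsilon'$, respectively, of $[c_{j-1}^*,c_j^*]$. Apply (A.2) to $B(e_k)-B'(e_k')$ and (A.5) to $B'(e_k')-B'(e_k)$. As $t_k\le\omega_{j-2}$, we get

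$$|(B-B')(e_k)|\lesssim\omega_{j-2}|e_k-e_k'|+\epsilon+\epsilon'.$$

The windows $W$ and $W'$ differ by a set of length $O(\epsilon+\epsilon')$. Up to an error of this order, $(G-G')(y)$ equals $\int_{W\cap[0,y]}(S-S')$, and it suffices to bound this integral for $y\in W$. For $y\in[e_k,e_{k+1}]$ it equals

$$(B-B')(e_0)-(B-B')(e_k)+\int_{e_k}^y(\Delta-\Delta').$$

The Cauchy–Schwarz inequality and (A.4) now yield

$$\sup_y|G-G'|\lesssim\max_j\max_{k\in\text{cell }j}\omega_{j-2}|e_k-e_k'|+\epsilon+\epsilon'+q^{-7/2}(b+b'). \tag{A.6}$$

*Step 3: weighted expectile differences vary little within cells.* Fix $j$, and put $\tilde S(y)=S^*(y\wedge c_j^*)$. For $k$ in cell $j$, define

$$d_k=t_k+\int_0^1\tilde S\big((1-v)e_k^*+ve_k\big)\,dv.$$

The sequence $d_k$ is nonincreasing and lies in $[\omega_j,3/w]$. By (A.2), and because $\tilde S=S^*$ on $[0,e_k^*]$,

$$\Gamma_k:=d_k(e_k-e_k^*)=(B-B^*)(e_k)+t_k(m-m^*)+\int_0^{e_k}(\tilde S-S^*).$$

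The last two terms are monotone in $k$ and bounded in absolute value by $2\epsilon$ and $\epsilon$. Hence the total variation of $\Gamma$ over the cell is at most $3\epsilon+\int_{c_{j-1}}^{c_j}|S-S^*|$. At the first index of the cell, $|\Gamma_k|\le3\epsilon$.

Let $\mathrm{TV}_j$ be the total variation over the cell of $\omega_j(e_k-e_k^*)=(\omega_j/d_k)\Gamma_k$. Since $\omega_j/d_k$ is monotone with values in $(0,1]$,

$$\mathrm{TV}_j\lesssim\epsilon+\int_{c_{j-1}}^{c_j}|S-S^*|.$$

The set $W\setminus W^*$ has length at most $2\epsilon$. The Cauchy–Schwarz inequality and (A.4) therefore give $\sum_j\mathrm{TV}_j^2\lesssim J\epsilon^2+q^{-4}(b^2+b^{*2})$. Thus

$$\sum_j\|\mathrm{TV}_j\|_n^2\lesssim La^2q^{-4}. \tag{A.7}$$

*Step 4: fine partition.* Write $e_{k,i}=\langle z_i,f_k\rangle$ with $\|f_k\|\lesssim1$. Each cell has $2q^3-1$ dyadic subintervals, in $O(\log q)$ generations. For such a subinterval $\iota=[k_1,k_2]$ of cell $j$, put

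$$u_{j\iota}=(f_{k_2}-f_{k_2}^*)-(f_{k_1}-f_{k_1}^*).$$

Within one generation, the sum of the terms $\omega_j^2\langle z,u_{j\iota}\rangle^2$ is at most $\mathrm{TV}_j^2$. There are $O(Lq^7)$ vectors in all, each of bounded norm. By (A.7), Lemma A1 applies with

$$\lambda=a^2q^{-11},\qquad\rho^2\asymp La^2q^{-4}\log q,\qquad\Omega=3/w,\qquad\varepsilon=aq^{-7/2}/\log q.$$

As $\mathcal D(x/9)\le9\mathcal D(x)$, the logarithm of the number of subparts is $\lesssim1+L^2(\log q)^4q^3\mathcal D(a^2w^2q^{-11})$.

For $k$ in cell $j$, the difference $e_k-e_k'$ equals $c_{j-1}-c_{j-1}'$ plus $O(\log q)$ terms of the form $\langle z,u_{j\iota}-u_{j\iota}'\rangle$. Also, $\omega_{j-2}|c_{j-1}-c'_{j-1}|\le3(\epsilon+\epsilon')$. For $S$ and $S'$ in the same subpart, the right side of (A.6) therefore has norm $O(aq^{-7/2})$. The means and endpoints were controlled in Step 1. ∎

**Decomposition.** Let $e^+=e(2)=\mu_{3/5}$ and $e^-=\mu_{2/5}$ be expectiles of the candidate $S$. Then

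$$\int_0^Y\Delta=\int_0^{e^+}\Delta+\int_{e^+}^{Y\vee e^+}\Delta-\int_{[e^-,e^+]\cap[Y,1]}\Delta-\int_{Y\wedge e^-}^{e^-}\Delta.$$

Put $\pi_i=S_i^0(Y_i-)$ and $I_l=\{i:2^{-l}<\pi_i\le2^{1-l}\}$. Conditionally on the curves, $P(\pi_i\le x)\le x$. We split the right side into the following pieces $V_i(S)$.

1. The *initial piece* is $\int_0^{e^+}\Delta$. It uses all indices and has parameters $w=l=1$.
2. For $1\le l\le\lceil\log_2n\rceil$, a *tail piece* is $\int_{e^+}^{Y\vee e^+}\Delta$, restricted to $I=I_l$. It has $w=1$.
3. For $w=1/2,1/4,\dots,w_{\min}$, where $w_{\min}\asymp n^{-r/2}$, a *central piece* is $\int_{W\cap[Y,1]}\Delta$ with $W=[e(2/w),e(1/w)]$. It uses all indices and has $l=1$.

We also include the corresponding tail and central pieces to the left of the mean. They are handled by the reflection $y\mapsto1-y$, which preserves $\mathcal M$.

This leaves out an interval of length at most $w_{\min}$ around each mean, and the tail terms of an expected fraction $O(1/n)$ of the indices. Since $|\Delta_i|\le1$, these contribute $O(n^{-r/2}+n^{-1})=O(\delta_n)$ to (A.1).

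For each piece, let $p(S)=n^{-1}\sum_{i\in I}\int\Delta_i^2$, where the integral is over $W_i$ for a central piece and over $[0,1]$ otherwise. Then $\|V(S)\|_n^2\le wp(S)$, and the quantities $p(S)$ sum to at most $4\|\Delta\|^2$. It therefore suffices to bound the sum, over all pieces, of the expectations of

$$\Xi=\sup_{S\in\mathcal M}\Big\{\frac{16}n\Big|\sum_{i\in I}\eta_iV_i(S)\Big|-\frac{p(S)}4\Big\}.$$

**Covering the pieces.** We show that Lemma A2 covers $\{V(S):wp(S)\le a^2\}$ at scale $O(aq^{-7/2})$. A central piece equals $G(1)-G(Y)$, so the lemma applies with $L=1$. The initial piece equals $m-2(e^+-m)-\int_0^{e^+}S^0$, which is a Lipschitz function of $(m,e^+)$. Here we use $w=L=1$.

For a tail piece, take $L=l+1+7\log_2q$, and let $e$ be the right endpoint of $W$. By (A.2),

$$B(e)=2^{-l}q^{-7}(e-m)\le2^{-l}q^{-7}.$$

The piece equals $G(Y)+x-x_0$, where $x=\int_e^{Y\vee e}S$ and $x_0=\int_e^{Y\vee e}S^0$. We claim that

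$$|x-\{B(e)\wedge x_0\}|\le q^{-7/2}\Big(\int_0^1\Delta^2\Big)^{1/2}. \tag{A.8}$$

If $Y-e\le q^{-7}$, this follows from $x\le B(e)$ and the Cauchy–Schwarz inequality. Otherwise, since $S^0>2^{-l}$ to the left of $Y$, we have $x_0\ge\int_e^{e+q^{-7}}S^0\ge B(e)$. In this case

$$B(e)\ge x\ge B(e)-\int_e^{e+q^{-7}}|\Delta|,$$

which again gives (A.8). As $\{B(e)\wedge x_0\}-x_0$ is a Lipschitz function of $(m,e)$, Lemma A2 covers the tail piece as well.

For every piece, $E\,n^{-1}\sum_{i\in I}z_i\otimes z_i\preceq2^{1-l}(1\oplus T)$. Concavity of the log-determinant and A1 give, for a constant $c$,

$$E\mathcal D(\lambda)\le\sum_k\log(1+c\,2^{-l}k^{-2r}/\lambda)\lesssim(2^{-l}/\lambda)^{1/(2r)}.$$

Both $4+4/r$ and $3+11/(2r)$ are at most $10/r_*$, where $r_*=r\wedge(3/2)$. The log-covering number $H_q$ at scale $O(aq^{-7/2})$ thus satisfies

$$EH_q\lesssim l^2(\log q)^6\big(1+n\Theta q^{10/r_*}\big),\qquad\Theta=n^{-1}2^{-l/(2r)}(aw)^{-1/r}. \tag{A.9}$$

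**Chaining.** Let $\Psi(a)$ be the supremum of $|n^{-1}\sum_{i\in I}\eta_iV_i(S)|$ over $wp(S)\le a^2$. Condition on the data and chain along the covers for $q=2,4,\dots,\bar q$. Bound the links by the sub-Gaussian maximal inequality (van der Vaart & Wellner, 1996, Section 2.2) and the remainder by the Cauchy–Schwarz inequality. Minkowski's inequality then gives

$$\{E\Psi(a)^2\}^{1/2}\lesssim a\bar q^{-7/2}+\frac a{\sqrt n}\sum_{q=2,4,\dots,\bar q}q^{-7/2}(1+EH_q)^{1/2}.$$

If $r\ge3/2$, set $\gamma=1/2$ and let $\bar q\to\infty$. The series converges by (A.9), because $10/3<7/2$.

If $r<3/2$, fix $\gamma$ with $r/3<\gamma<(1/2)\wedge(7r/20)$. Then $q^{5/r}(\log q)^3\lesssim q^{7/(4\gamma)}$ and $7/(4\gamma)>7/2$. When $\Theta<1$, choose $\bar q^{7/2}\asymp\Theta^{-\gamma}$. When $\Theta\ge1$, use $\Psi(a)\le a$.

In every case the resulting bound is $O\{la(n^{-1/2}+\Theta^\gamma)\}$. With $\theta_l=l2^{-l\gamma/(2r)}$, this reads

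$$\{E\Psi(a)^2\}^{1/2}\lesssim lan^{-1/2}+\theta_ln^{-\gamma}w^{-\gamma/r}a^{1-\gamma/r}. \tag{A.10}$$

**Summation.** Let $a_0$ be the value of $a$ at which the last term of (A.10) equals $a^2/w$. Then

$$a_0^2/w=(\theta_ln^{-\gamma})^{2r/(r+\gamma)}\,w^{(r-3\gamma)/(r+\gamma)}. \tag{A.11}$$

Put $a_k=2^ka_0$, and split the supremum defining $\Xi$ according to whether $wp(S)\le a_0^2$ or $a_{k-1}^2<wp(S)\le a_k^2$. Since $wp(S)\le1$, only $O(\log n)$ values of $k$ occur. Using $(x-b)_+\le x^2/(4b)$ for $b>0$, followed by (A.10), we obtain

$$E\Xi\lesssim\frac{a_0^2}w+\sum_{k}\frac{wE\Psi(a_k)^2}{a_k^2}\lesssim\frac{a_0^2}w\sum_{k\ge0}4^{-k\gamma/r}+\frac{l^2\log n}n.$$

There are $O(\log n)$ pieces, so the last terms total $O(n^{-1}\log^4n)=o(\delta_n)$. Moreover, $\sum_l\theta_l^{2r/(r+\gamma)}<\infty$. By (A.11), the other terms total at most a constant times

$$n^{-2\gamma r/(r+\gamma)}\sum_{w=1,1/2,\dots,w_{\min}}w^{(r-3\gamma)/(r+\gamma)}.$$

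For $r>3/2$ the sum is bounded, which gives $n^{-2r/(2r+1)}$. For $r=3/2$ all of its terms equal one, which gives $n^{-3/4}\log n$. For $r<3/2$ it is dominated by $w_{\min}\asymp n^{-r/2}$, which gives $n^{-r/2}$. Hence (A.1) is $O(\delta_n)$. $\blacksquare$

*Proof of Theorem 3.* We first construct laws whose expectiles are affine in a parameter $\theta$. Start with masses $1/4$ at $0$ and $1$, and spread the remaining mass uniformly over $[1/2-w,1/2+w]$. For this law,

$$M(1/2+wx)=1/4+w(1+x^2)/4,\qquad|x|\le1.$$

For $|\sigma|\le1$ and small $w$, the equations $\nu=(1+x^2)/4$ and $x=\sigma(1/4+w\nu)$ have a solution $\nu=\nu_w(\sigma)$ that is smooth in $(\sigma,w)$, including at $w=0$. Fix a nonzero smooth function $\psi$ with compact support in $(-1,1)$, and consider the curve

$$\nu=\nu_w(\sigma)+\theta\psi(\sigma),\qquad x=\sigma(1/4+w\nu),\qquad|\sigma|\le1.$$

At $w=0$ we have $x=\sigma/4$. For $(\theta,w)$ near zero, the curve is therefore a graph $\nu=N(x;\theta,w)$. Extend $N$ to $|x|\le1$ by $(1+x^2)/4$. The extension is jointly smooth, and

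$$N(x;0,w)=(1+x^2)/4,\qquad N(x;\theta,0)=(1+x^2)/4+\theta\psi(4x).$$

Choose $w_0>0$ so small that, for $|\theta|,w\le w_0$, we have $\partial_x^2N\ge1/4$ everywhere, while $\partial_\theta\partial_xN$ is bounded away from zero on a fixed interval of $x$.

Let $P_{\theta,w}$ have masses $1/4$ at $0$ and $1$, and density $\partial_x^2N/(2w)$ at $1/2+wx$. The values of $N$ and $\partial_xN$ at $\pm1$ do not depend on $\theta$. Integration by parts then shows that $P_{\theta,w}$ is a probability law with mean $1/2$ and $M(1/2+wx)=1/4+wN(x;\theta,w)$. Taking $s=w\sigma$ in (2), and noting that $M$ is unchanged off the curve, we get

$$\mu_\tau(P_{\theta,w})=\mu_\tau(P_{0,w})+\theta sw\,\psi(s/w)\qquad\text{for all }\tau.$$

On the central interval, the distribution function is $F_{\theta,w}=(1+\partial_xN)/2$. By the choice of $w_0$,

$$\mathrm{KL}(P_{\theta,w},P_{\theta',w})\le\chi^2(P_{\theta,w},P_{\theta',w})\lesssim(\theta-\theta')^2,\qquad\int(F_{\theta,w}-F_{\theta',w})^2\gtrsim w(\theta-\theta')^2.$$

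Let $8\le d\le2\sqrt n$ and $w=w_0\{1\wedge(nd^{-2r-1})^{1/4}\}$. For $b\in\{0,1\}^d$, let the conditional law of $Y$ be $P_{\theta_b(X),w}$, where

$$\theta_b(X)=cn^{-1/2}\sum_{k=1}^db_kU_{d+k}.$$

For small $c$, boundedness of the scores gives $|\theta_b|\le w_0$. Model (1) holds with $\|\beta_\tau\|_K^2\lesssim c^2w^4d^{2r+1}/n\lesssim c^2$, so A2 holds. The scores are orthonormal, so the Kullback–Leibler divergence between any two sample laws is $O(c^2d)$.

The Gilbert–Varshamov bound (Tsybakov, 2008, Lemma 2.9) provides more than $2^{d/8}$ vectors $b$ at mutual Hamming distance at least $d/8$. The corresponding conditional laws satisfy $\mathcal E\gtrsim c^2wd/n$ pairwise.

We use the following consequence of Theorem 2.5 of Tsybakov (2008). If $N_0+1\ge3$ hypotheses are $2\varepsilon$-separated in a metric and all their divergences are at most $(\log N_0)/10$, then every estimator errs by at least $\varepsilon$, under one of them, with probability bounded below by a positive absolute constant. For small $c$, this applies to the metric $\mathcal E^{1/2}$ and gives a minimax risk of order at least $wd/n$. Taking $d=\lceil n^{1/(2r+1)}\rceil$ and $d=\lceil\sqrt n\rceil$ gives the two bounds. $\blacksquare$

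*Proof of Theorem 4.* Put $h=n^{-r/(r+1)}$ and $d=\lfloor nh\rfloor$. Define the law as follows.

- With probability $1/2$, let $Z=h\varphi_2$ and $Y=h$.
- For each $k\le d$, let $Z=\varphi_1+\sqrt n\,h\varphi_{k+2}$ with probability $1/n$.
- With the remaining probability, let $Z=\varphi_1$.

In the last two cases, $Y$ is Bernoulli$(1/2)$. Since $h^2\le d^{-2r}$, A1 holds. Assumption A2 holds with $\alpha_\tau=0$ and $f_\tau=\tau\varphi_1+\varphi_2$.

With $\lambda=\lambda_{1/2}$, the fit at level $1/2$ minimizes $\sum_i(Y_i-\langle Z_i,f\rangle)^2+2n\lambda\|f\|^2$. Let $N_1\le d$ count those of the $d$ rare design points that are observed exactly once.

Suppose first that $2\lambda\ge h^2/4$. The fitted mean at $h\varphi_2$ lies between $0$ and $h^3/(h^2+2\lambda)\le4h/5$. A distribution on $[0,1]$ with such a mean has $\int_0^h\hat F\ge h/5$, and hence $\int_0^h\hat F^2\ge h/25$. The true distribution function vanishes on $[0,h)$, so $\mathcal E(\hat F,F)\ge h/50\ge N_1/(50n)$.

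Suppose instead that $2\lambda<h^2/4$. Minimizing first over $f_3,\dots,f_{d+2}$ shows that $\hat f_1$ is a weighted average of zero and the group means of the Bernoulli responses. Thus $\hat f_1\in[0,1]$. At a rare point observed once, with response $Y_i$, the fitted mean is

$$\frac{h^2Y_i+2\lambda\hat f_1}{h^2+2\lambda}\in[0,1].$$

It is within $1/5$ of $Y_i$, and so at least $3/10$ from the true mean. The integrated squared distance between two distribution functions on $[0,1]$ is at least the squared difference of their means. Hence $\mathcal E(\hat F,F)\ge9N_1/(100n)$.

For every sample and every $\lambda$, we therefore have $\mathcal E(\hat F,F)\ge N_1/(50n)$. Finally, $EN_1=d(1-1/n)^{n-1}\gtrsim nh$. $\blacksquare$
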